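# When Ex-post Individual Rationality Is Free in Binary-State Persuasion: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

A signaling scheme is ex-post individually rational (ex-post IR) if no signal induces an action that the sender likes less than the action taken without information. Zhang, Zheng, Paes Leme and Wu study this constraint in finite games where the sender ranks the actions in the same way in every state and wins ties. Their main theorem says that, with two states, the constraint is free at every prior exactly when a "smoothed quasiconcave closure" is concave. We give a short proof of that statement for state-independent sender utilities. For state-dependent utilities we show that both of its implications can fail, and the same short proof establishes a corrected criterion for every two-state game in their model. We also give a short proof of their theorem on trading games.

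## 1 Introduction

Since Kamenica and Gentzkow [2011], the value of persuasion has been understood as a concave closure. Attaining it may require signals that leave the sender worse off than silence would. Zhang, Zheng, Paes Leme and Wu [2023], henceforth ZZPW, forbid such signals and ask when the prohibition is free. A small example shows what decides the answer.

**Example 1.1 (Procurement).** A buyer believes that a product is reliable with probability $x$. She orders nothing if $x<1/3$, runs a pilot if $1/3\le x<2/3$, and places a full order otherwise. The vendor earns $0$, $w$ and $4$ respectively, where $0<w<4$. At the prior $1/3$, silence earns $w$, while splitting the prior into the posteriors $0$ and $2/3$ earns $2$.

An ex-post IR vendor cannot use this split, because he may not lose the pilot. In fact he can reveal nothing at this prior, since any informative scheme sometimes lowers the belief. So the constraint is costly when $w<2$.

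The belief $1/3$ is a *record*: its action is strictly better for the sender than every action induced on one side of it. Our proof rests on two observations. At a record the constrained sender cannot reveal anything, and at any other belief he can split the prior between the two nearest records.

We obtain three results. All assume finitely many actions, a sender ranking of actions common to all states, and sender-favorable tie-breaking.

1. **A short proof for two states.** Let $G$ interpolate the sender's expected utility linearly between records. The constraint is free at every prior if and only if $G$ is concave (Theorem 4.1). The sender's utility may depend on the state. The argument in ZZPW uses a structure lemma for the quasiconcave closure, an inductive slope computation for the concave closure, and another induction matching their vertices. Ours needs none of these steps.

2. **The scope of the printed criterion.** Theorem 4.1 of ZZPW is phrased with a smoothed quasiconcave closure $\Gamma$. For state-independent sender utilities, $\Gamma=G$, which gives their statement as printed (Corollary 4.1). For state-dependent utilities, which their model allows, the printed statement is false in both directions (Example 4.1). Some change is therefore necessary, and replacing $\Gamma$ by $G$ suffices.

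3. **A short proof for trading games.** ZZPW also show that the constraint is free in trading games, with any finite number of states. We replace their inductive construction by one perturbation at a vertex of a polytope (Theorem 4.2).

Section 2 sets up the model, Section 3 collects elementary facts, and Section 4 states the results. Appendix A discusses earlier work. Appendix B contains the remaining proofs, with the main one in B.1.

## 2 Model

A game consists of actions $A=\{a_1,\dots,a_n\}$, a finite state set $\Theta$, a sender utility $v(a,\theta)$ and a receiver utility $u(a,\theta)$. For a belief $\mu\in\Delta(\Theta)$, we write $v(a,\mu)$ and $u(a,\mu)$ for expected utilities. Write $a\succeq a'$ if $v(a,\theta)\ge v(a',\theta)$ for every $\theta$. We keep the standing assumption of ZZPW.

**Assumption 2.1.** $a_1\succeq a_2\succeq\dots\succeq a_n$.

Ties go to the sender: at belief $\mu$, the receiver plays her best response of smallest index, denoted $a^*(\mu)$. The sender then expects $\hat v(\mu)=v(a^*(\mu),\mu)$.

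As usual, we identify a *signaling scheme* at the prior $\mu_0$ with its distribution of posteriors. This is a finitely supported distribution $\tau$ on $\Delta(\Theta)$ with mean $\mu_0$, and every such distribution can be implemented [Kamenica and Gentzkow, 2011]. The scheme pays the sender $\sum_\mu\tau(\mu)\hat v(\mu)$.

**Definition 2.1 (Ex-post IR; ZZPW).** A scheme at the prior $\mu_0$ is *ex-post IR* if $v(a^*(\mu),\theta)\ge v(a^*(\mu_0),\theta)$ for every posterior $\mu$ in its support and every state $\theta\in\Theta$.

Let $V(\mu_0)$ be the supremum of the sender's payoff over all schemes, and $V_{\mathrm{IR}}(\mu_0)$ the supremum over ex-post IR schemes. A scheme is *optimal* if it pays $V(\mu_0)$.

## 3 Warmup: safe posteriors

We use one standard fact about the unconstrained problem.

**Fact 3.1 (Kamenica and Gentzkow, 2011).** $V$ is the least concave function with $V\ge\hat v$.

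Indeed, mixing schemes shows that $V$ is concave, and Jensen's inequality shows that it lies below every concave majorant of $\hat v$.

For the constrained problem, define the set of *safe posteriors* at $\mu$ by
$$C(\mu)=\{\nu\in\Delta(\Theta): a^*(\nu)\succeq a^*(\mu)\}.$$
A scheme at the prior $\mu$ is ex-post IR exactly when it is supported in $C(\mu)$.

**Lemma 3.1.** For all beliefs $\mu$ and $\nu$:

(a) $C(\mu)$ is closed, contains $\mu$, and is one of at most $n$ sets.

(b) If $\nu\in C(\mu)$, then $C(\nu)\subseteq C(\mu)$. Otherwise $C(\mu)\subseteq C(\nu)$.

(c) Every ex-post IR scheme at the prior $\mu$ pays at least $\hat v(\mu)$.

*Proof.* The set $C(\mu)$ depends only on $a^*(\mu)$. By the tie-breaking rule, it is the union of the closed best-response regions of the actions $a\succeq a^*(\mu)$. This gives (a). Part (b) holds because $\succeq$ is complete and transitive. For (c),
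$$\sum_\nu\tau(\nu)\,v(a^*(\nu),\nu)\ \ge\ \sum_\nu\tau(\nu)\,v(a^*(\mu),\nu)\ =\ \hat v(\mu).\qquad\square$$

## 4 When the ex-post IR constraint is free

### 4.1 The binary state case

Let $\Theta=\{\theta_1,\theta_2\}$, and identify a belief with the probability $x\in[0,1]$ of $\theta_1$.

**Definition 4.1 (Record).** A belief $b$ is a *record* if $b=\min C(b)$ or $b=\max C(b)$.

By Lemma 3.1(a), there are finitely many records, and they include $0$ and $1$.

**Definition 4.2 (Record interpolant).** The function $G:[0,1]\to\mathbb R$ equals $\hat v$ at every record and is affine between consecutive records.

The following lemma is the only structural fact we need.

**Lemma 4.1.** If $p<x<q$ and $p,q$ are consecutive records, then $p,q\in C(x)$.

We can now state the main result.

**Theorem 4.1.** In every two-state game satisfying Assumption 2.1, the following are equivalent:

(i) at every prior, some optimal scheme is ex-post IR;

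(ii) $V_{\mathrm{IR}}=V$ on $[0,1]$;

(iii) $G$ is concave.

**Remark 4.1.** Once the receiver's choices are listed from left to right, one scan from each end finds the records. Condition (iii) can then be checked in $O(n)$ further operations.

The idea of the proof is that
$$\hat v\le G\le V_{\mathrm{IR}}\le V,\qquad\text{and}\qquad \hat v=G=V_{\mathrm{IR}}\ \text{ at records.}$$
A concave $G$ must lie above $V$, which closes the gap. Conversely, if there is no gap, then $G$ interpolates the concave function $V$.

In Example 1.1, the records are $0,\frac13,\frac23,1$, and $G$ has slopes $3w$, $3(4-w)$ and $0$. The constraint is therefore free at every prior exactly when $w\ge2$.

We next compare Theorem 4.1 with the formulation in ZZPW.

**Definition 4.3 (Smoothed quasiconcave closure; ZZPW).** Let $\overline V$ be the least upper semicontinuous quasiconcave function with $\overline V\ge\hat v$. The function $\Gamma$ interpolates $\overline V$ linearly at $0$, $1$ and the discontinuities of $\overline V$.

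Theorem 4.1 of ZZPW asserts that optimal persuasion is ex-post IR if and only if $\Gamma$ is concave. As their introduction and proof indicate, the first condition means that the constraint is free at every prior.

**Corollary 4.1.** With two states and a state-independent sender utility, $\Gamma=G$. Hence (i) and (ii) hold if and only if $\Gamma$ is concave.

State independence cannot simply be dropped. Adding a function of $\theta$ to $v$ changes neither the optimal schemes nor the ex-post IR ones, yet it can create or remove discontinuities of $\overline V$.

**Example 4.1 (Both implications for $\Gamma$ can fail).** The receiver has actions $L,M,R$ with expected utilities $1-3x$, $0$ and $3x-2$. She switches actions at $1/3$ and $2/3$. The sender's utility is
$$v(a,\theta)=w_a+6\cdot\mathbf 1[\theta=\theta_1],$$
so Assumption 2.1 holds when the actions are indexed by decreasing $w_a$.

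In both cases below, $\hat v$ is maximized at $x=1$. Every quasiconcave majorant of $\hat v$ therefore dominates the running maximum $\max_{y\le x}\hat v(y)$. This running maximum is monotone and upper semicontinuous, so it equals $\overline V$.

*(a) $\Gamma$ is concave, but the constraint is costly.* Take $(w_L,w_M,w_R)=(4,1,0)$. Then $\overline V(x)=\min\{4+6x,6\}$ is continuous, so $\Gamma$ is affine. Since $C(2/3)=[0,2/3]$, the only ex-post IR scheme at the prior $2/3$ is silence, which pays $5$. Splitting this prior equally between $1/3$ and $1$ pays $6$.

*(b) The constraint is free, but $\Gamma$ is not concave.* Take $(w_L,w_M,w_R)=(2,0,1)$. Then
$$\overline V(x)=\begin{cases}\min\{2+6x,\,4\},&x<2/3,\\ 1+6x,&x\ge 2/3.\end{cases}$$
So $\Gamma$ joins $(0,2)$, $(\frac23,5)$ and $(1,7)$, with slopes $\frac92$ and then $6$. It is not concave. The records, however, are $0,\frac13,1$. Thus $G$ joins $(0,2)$, $(\frac13,4)$ and $(1,7)$, with slopes $6$ and then $\frac92$. By Theorem 4.1, the constraint is free at every prior.

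The step that fails in ZZPW appears in the proof of their Lemma 4.1, which takes $\hat v$ to be largest where the sender's favorite action is played. Assumption 2.1 compares actions at a common belief, and does not compare values at different beliefs.

### 4.2 No gap in trading games

We now allow any finite number of states.

**Definition 4.4 (Trading game; ZZPW).** A game with $\Theta=\{\theta_1,\dots,\theta_n\}$ is a *trading game* if:

1. $u\ge0$, and $u(a_i,\theta_k)=0$ whenever $i>k$;
2. $u(a_i,\theta_k)\le u(a_j,\theta_k)$ whenever $i<j\le k$;
3. there are constants $c_k>0$ with $v(a_i,\theta_k)+u(a_i,\theta_k)=c_k$ whenever $i\le k$.

The leading case is monopoly pricing, where $a_i$ is a price and trade occurs when $i\le k$.

**Theorem 4.2 (ZZPW, Theorem 4.2).** In a trading game satisfying Assumption 2.1, at every prior some optimal scheme is ex-post IR.

Following Bergemann, Brooks and Morris [2015], we split the prior into vertices of the region where the receiver's default action is a best response. This holds her to her no-information utility. A perturbation shows that trade always occurs at a vertex, so we never need to compute the vertices.

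## 5 Conclusion

With two states and a common ranking of actions, the ex-post IR constraint is free at every prior exactly when the record interpolant is concave. For state-independent sender utilities, this is the criterion of ZZPW. For state-dependent utilities it corrects that criterion: the interpolation points must come from the ranking of the actions, and can differ from the jumps of $\overline V$.

## A Related literature

The closest work is ZZPW, to which the model, the question and the idea of a concavity test are due. We know of no earlier proof of their binary-state theorem other than their own. The records are implicit in that proof, which moves repeatedly to the nearest endpoint carrying a better action and then identifies the resulting points with the jumps of $\overline V$. Our contribution is the direct argument through safe posteriors, together with the observation that this identification can fail. We do not revisit their results on credence goods or on other models of credibility.

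Splitting and concavification go back to Aumann and Maschler [1995] and Kamenica and Gentzkow [2011]. Lipnowski and Ravid [2020] relate the quasiconcave closure to the payoff that a state-independent sender can secure at every posterior. Lemma 4.1 is an ordinal, one-dimensional relative of that idea.

For trading games, the vertex decomposition and the surplus accounting come from Bergemann, Brooks and Morris [2015], whose Lemma 1 describes the vertices explicitly for monopoly pricing. Lipnowski and Mathevet [2017] use extreme beliefs to simplify general persuasion problems. ZZPW instead build indifference posteriors by induction and subtract them from the prior one at a time.

## B Missing proofs from Section 4

### B.1 The main theorem

**Proof of Lemma 4.1.** Let $s=\min C(x)$. Since $s\in C(s)\subseteq C(x)$, the belief $s$ is a record. As $s\le x$, it follows that $s\le p$.

Suppose that $p\notin C(x)$. Then $s<p<x$, and $C(p)\supseteq C(x)$ contains both $s$ and $x$. This is impossible because $p$ is a record. The argument for $q$ is symmetric. $\square$

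**Proof of Theorem 4.1.**

*(iii) ⇒ (i).* At a prior $x$, reveal nothing if $x$ is a record, and otherwise split $x$ between the two neighboring records. This scheme pays $G(x)$, and it is ex-post IR by Lemma 4.1. Lemma 3.1(c) therefore gives $G\ge\hat v$ everywhere. If $G$ is concave, then $G\ge V$ by Fact 3.1, so the scheme is optimal.

*(i) ⇒ (ii).* This is immediate from the definitions.

*(ii) ⇒ (iii).* Let the prior be a record $b$. The posteriors of an ex-post IR scheme all lie weakly on one side of $b$ and have mean $b$, so they all equal $b$. Hence $V(b)=V_{\mathrm{IR}}(b)=\hat v(b)=G(b)$. The slopes of $G$ are thus slopes of consecutive chords of the concave function $V$. They are nonincreasing, so $G$ is concave. $\square$

### B.2 The state-independent case

**Proof of Corollary 4.1.** Here $\hat v$ takes finitely many values, and $C(x)=\{y:\hat v(y)\ge\hat v(x)\}$. Put
$$W(z)=\min\Big\{\max_{y\le z}\hat v(y),\ \max_{y\ge z}\hat v(y)\Big\}.$$
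Then $W\ge\hat v$, and every quasiconcave majorant of $\hat v$ dominates $W$. The nonempty superlevel sets of $W$ are the closed intervals $[\min C(x),\max C(x)]$. So $W$ is quasiconcave and upper semicontinuous, and $W=\overline V$.

Since $W$ takes finitely many values, its discontinuities in $(0,1)$ are exactly the endpoints of these intervals that lie in $(0,1)$. Every endpoint is a record by Lemma 3.1(b), and every record is an endpoint by definition. Thus $\Gamma$ and $G$ interpolate at the same points.

At a record $b$, one of the two maxima defining $W(b)$ equals $\hat v(b)$ and the other is at least as large. Hence $\overline V(b)=\hat v(b)$, and $\Gamma=G$. Now apply Theorem 4.1. $\square$

### B.3 Trading games

**Proof of Theorem 4.2.** Fix a prior $\mu_0$, and put $a=a^*(\mu_0)$ and $U=u(a,\mu_0)$. For $i>k$ we have $u(a_i,\theta_k)=0$ and $v(a_i,\theta_k)\le v(a_k,\theta_k)\le c_k$. So $u+v\le c_k$ in state $\theta_k$ for every action. The receiver can always secure $U$ by playing $a$, so no scheme pays the sender more than
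$$\sum_k c_k\,\mu_0(\theta_k)-U.\tag{1}$$

Let $P$ be the polytope of beliefs at which $a$ is a best response, and split $\mu_0$ into vertices of $P$. Since $a$ is a best response at every posterior, the receiver gets exactly $U$. By the tie-breaking rule, the scheme is ex-post IR.

Let $\mu$ be a vertex, let $\theta_j$ be the state of smallest index in its support, and let $\delta_j$ be the point mass on $\theta_j$. We claim that $a^*(\mu)$ has index at most $j$.

If not, every best response at $\mu$, including $a$, has index above $j$ and earns $0$ in state $\theta_j$. Then $\mu\ne\delta_j$, since otherwise $a_j$ would also be a best response. For small $\varepsilon>0$, consider the two distinct beliefs
$$\mu^\pm=(1\pm\varepsilon)\mu\mp\varepsilon\delta_j.$$
Moving from $\mu$ to $\mu^\pm$ multiplies the utility of every best response at $\mu$ by $1\pm\varepsilon$, and all other actions remain strictly worse. So both beliefs lie in $P$. Their midpoint is the vertex $\mu$, a contradiction.

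By the claim and condition 3 of Definition 4.4, total utility is $c_k$ whenever state $\theta_k$ occurs. The scheme therefore attains (1). $\square$
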